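# On Linear Contraction Orders Beyond Trees: Cliques, Cycles, and Hyperedges

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a tree tensor network, the cheapest linear contraction order without outer products can be found in polynomial time. We ask which building blocks other than single edges preserve this tractability. If every biconnected block of a network of $n$ tensors is a clique of at most $q$ tensors, we compute an optimal such order with $O(n^2(4^q+\log n))$ arithmetic operations, even though the adjacent sequence interchange property fails. If single edges and any one fixed non-complete block are allowed, the problem is NP-complete for leg sizes given in binary. The algorithm also handles tree-shaped networks with hyperedges of bounded arity, whereas one hyperedge of unbounded arity already causes NP-completeness. Finally, we give an $n^{O(k)}$ algorithm for networks with $k\ge1$ independent cycles. Both algorithms extend to left-deep join ordering without cross products under the cost function $C_{\rm out}$.

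## I. Introduction

A tensor network is evaluated by merging its tensors two at a time. The number of multiplications depends strongly on the order of the merges, and minimizing it is NP-hard [2]. Stoian, Milbradt, and Mendl [1] isolated a tractable case. They study *linear* orders without outer products, in which one growing tensor absorbs a neighbor at every step. On trees, the cost of such orders has the adjacent sequence interchange (ASI) property [3], so a variant of the IKKBZ join ordering algorithm [4, 5] finds the optimum. For networks with cycles they pass to a spanning tree, which forfeits the guarantee. They leave hyperedges for future work.

A single triangle destroys the ASI property (Sec. II C), which suggests that trees are the limit. Now, a tree is a connected graph whose blocks are single edges. We therefore ask: *which other blocks can be allowed, in any number and arrangement, while the optimal linear order remains computable in polynomial time?* We answer this for every finite list of blocks.

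**Prior Work.** Dynamic programming over subsets [6] is exact on every network, but it takes exponential time in general. Xu et al. minimize the most expensive single step on trees [7]. They also show that minimizing the total cost on trees is NP-hard for general orders with outer products [8]. In join ordering, trees are still described as the extent of the IKKBZ guarantee [9]. We know of no earlier exact polynomial-time algorithm for linear orders on networks with cycles, except where the connected subsets are few enough to enumerate.

Our tools have ancestors in scheduling. Sidney's decomposition [10] and its extensions [11, 12] allow a module of jobs to be optimized in isolation. They rely on interchange properties that our cost lacks. The closest structural result is due to Fokkink, Lidbetter, and Végh [13], who extend Sidney's decomposition to a search problem with monotone submodular costs and supermodular weights. We use the same rearrangement of an optimal order, but our cost is multiplicative and not monotone, and it needs a different estimate. The conclusion of our Theorem 1 is a two-sided analogue of Whittle's condition for bandit superprocesses [14]. Our dynamic program splits a schedule at its lowest-priority job, in the manner of Baptiste [15]. Subset Product was already used for contraction ordering in [2].

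**Contribution.** All results concern linear orders without outer products.

- We give an exact algorithm, `BlockIKKBZ`, for networks whose blocks are cliques (Sec. III). For bounded clique size it uses $O(n^2\log n)$ operations. This covers triangular cacti and tree-shaped networks with hyperedges of bounded arity.
- We give a polynomial-time algorithm for any fixed number of independent cycles (Sec. IV A).
- We show that, for leg sizes in binary, every non-complete block leads to NP-completeness (Sec. IV B), and so does a single hyperedge of unbounded arity (Sec. IV C).

## II. Background

### A. Contraction Cost

A network consists of a set $V$ of $n$ tensors and a set of legs. Each leg has a positive integer size, written in binary, and a nonempty set of endpoints in $V$. A leg is either *open* or *summed*, and a summed leg has at least two endpoints. A leg with three or more endpoints is a *hyperedge*, and their number is its *arity*. A network is *ordinary* if every summed leg has two endpoints and every open leg has one.

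In the graph $G$ of the network, two tensors are adjacent if they share a leg. We assume that $G$ is connected, and write $X+v$ for $X\cup\{v\}$.

For $X\subseteq V$, let $h(X)$ be the product of the sizes of the legs with an endpoint in $X$. Let $\ell(X)$ be the product of the sizes of the summed legs with all endpoints in $X$. The size of the tensor obtained by contracting $X$, and the cost of absorbing $v\notin X$ into it, are

$$\#X=\frac{h(X)}{\ell(X)},\qquad c(X,v)=\frac{h(X+v)}{\ell(X)}. \tag{1}$$

Thus $c(X,v)$ is the product of the sizes of all legs involved in the step, as in [1]. Checking one leg at a time gives

$$h(X)h(Z)\ge h(X\cup Z)h(X\cap Z),\qquad \ell(X)\ell(Z)\le \ell(X\cup Z)\ell(X\cap Z). \tag{2}$$

A *linear order* is a permutation $v_1,\dots,v_n$ whose prefixes $X_t=\{v_1,\dots,v_t\}$ are connected in $G$. Its cost is $\mathcal C=\sum_{t\ge2}c(X_{t-1},v_t)$. The *linear ordering problem* is to minimize $\mathcal C$. Its decision version is in NP.

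### B. Blocks and Branches

A *block* of $G$ is a bridge or a maximal 2-connected subgraph. A *branch at $u$* is a component $A$ of $G-u$. It is a *clique branch* if all blocks of $G[A+u]$ are complete.

Every leg has all its endpoints in $A+u$ or all of them outside $A$. Hence, for $X\ni u$,

$$h(X)\,h(\{u\})=h(X\setminus A)\,h((X\cap A)+u),\quad\text{and likewise for }\ell. \tag{3}$$

For $Y\subseteq A$, put $s_A(Y)=\#(Y+u)/\#\{u\}$ and $c_A(Y,v)=c(Y+u,v)/\#\{u\}$. Then (3) gives $\#X=\#(X\setminus A)\,s_A(X\cap A)$ and

$$c(X,v)=\begin{cases}\#(X\setminus A)\;c_A(X\cap A,v),& v\in A,\\ s_A(X\cap A)\;c(X\setminus A,v),& v\notin A.\end{cases} \tag{4}$$

Call $Y\subseteq A$ *admissible* if $Y+u$ is connected. An *order of $A$* is a permutation of $A$ with admissible prefixes. It is *optimal* if it minimizes the sum of its step costs $c_A$.

In a clique branch, the shortest path from $u$ to any $v$ is unique, and each of its inner vertices separates $u$ from $v$. So $Y$ is admissible exactly when $Y+u$ contains this path for every $v\in Y$. Consequently, **the admissible sets of a clique branch are closed under union and intersection.**

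### C. Jobs and Scores

A *job* is a pair $(\kappa,\rho)$ of positive numbers, its cost and its growth factor. Jobs compose by

$$\kappa(UU')=\kappa(U)+\rho(U)\kappa(U'),\qquad \rho(UU')=\rho(U)\rho(U'),$$

so a nonempty sequence of jobs is again a job. The empty sequence has cost $0$ and factor $1$. The *score* of a job is $g=(\rho-1)/\kappa$, the negative reciprocal of the score in [1]. We have

$$\kappa(UU')-\kappa(U'U)=\kappa(U)\kappa(U')\bigl(g(U)-g(U')\bigr). \tag{5}$$

A *chain* is a sequence of jobs. To *normalize* it, repeatedly fuse consecutive jobs $U,U'$ with $g(U)\ge g(U')$ into a *compound* job, until the scores increase strictly. The following fact is classical [3].

**Lemma 1.** *Normalizing one of two chains does not change the minimum cost of an interleaving of the two.*

Indeed, let $U,U'$ be about to be fused, and suppose that a sequence $W$ from the other chain separates them. If $g(W)\le g(U)$, swap $U$ and $W$. Otherwise $g(W)>g(U')$, and we swap $W$ and $U'$. By (5), the cost does not increase.

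The step from $X$ to $X+v$ corresponds to the job $\bigl(c(X,v)/\#X,\ \#(X+v)/\#X\bigr)$. Inside a branch we use $c_A$ and $s_A$ in the same way. On a tree with a fixed first tensor, this job depends only on $v$, which is what IKKBZ exploits.

**Example.** Take a triangle $r,x,y$, attach a leaf $z$ to $r$, and give $x$ and $z$ one open leg each. Let all sizes be $2$. Then

$$\mathcal C(rzxy)=64<80=\mathcal C(rxzy),\qquad \mathcal C(ryzx)=48>40=\mathcal C(ryxz).$$

Whether $z$ should precede $x$ depends on the prefix, so no score function satisfies the ASI property.

## III. Algorithm

Although individual tensors no longer have fixed scores, a whole clique branch can be ordered without looking at the rest of the network.

### A. Optimal Orders of a Branch

Let $\tau$ be an order of a branch $A$ with $N$ tensors. For $0\le t\le N$, let $C_\tau(t)$ be the cost of its first $t$ steps, $\bar C_\tau(t)$ the cost of the remaining steps, and $s_\tau(t)$ the value of $s_A$ on its first $t$ tensors.

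**Theorem 1.** *Let $\pi$ be an optimal order of a clique branch, and let $\tau$ be any order of it. For every $\lambda\ge0$,*

$$\min_t\,[\lambda C_\pi(t)+s_\pi(t)]\le\min_t\,[\lambda C_\tau(t)+s_\tau(t)],$$

$$\min_t\,[\lambda \bar C_\pi(t)+s_\pi(t)]\le\min_t\,[\lambda \bar C_\tau(t)+s_\tau(t)].$$

In words, an order that minimizes the total cost also attains every optimal weighted trade-off between cost and intermediate size, from either end. The proof is in Appendix A.1.

### B. Replacing a Branch by a Chain

Write $\operatorname{chain}(A)$ for the normalization of the job sequence of an optimal order of $A$. Any optimal order may be used.

**Theorem 2.** *Let $A$ be a clique branch, $\tau$ an order of $A$, and $E$ any chain of jobs. For every interleaving of $\tau$ with $E$, some interleaving of $\operatorname{chain}(A)$ with $E$ costs no more.*

The proof is in Appendix A.2. By (4), once $u$ has been absorbed, the rest of a linear order that starts outside $A$ is exactly such an interleaving. Hence $A$ may be replaced by $\operatorname{chain}(A)$, whatever the rest of the network looks like.

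### C. Ordering a Core

Let $V'$ be either $V$, with a chosen first tensor $u$, or $A+u$ for a branch $A$ at $u$. A *core* is a connected set $K$ with $u\in K\subseteq V'$ such that $V'\setminus K$ is a disjoint union of clique branches at tensors of $K$.

Collect the jobs of the chains of these branches and sort them as $J_1,\dots,J_m$ by nondecreasing score. The *anchor* $\alpha_j\in K$ is the tensor at which the branch of $J_j$ is attached.

A *state* is either $\varnothing$ or a connected subset of $K$ containing $u$. A *core step* leads from a state $P$ to a state $P+v$, and its job is defined as in Sec. II C. This includes the step from $\varnothing$ to $\{u\}$, which adds the constant $\#\{u\}$ to every cost.

For states $P\subseteq Q$, a *$j$-schedule from $P$ to $Q$* is a sequence consisting of

- core steps leading from $P$ to $Q$, and
- all jobs $J_i$ with $i\le j$ and $\alpha_i\in Q\setminus P$, each placed somewhere after its anchor.

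Let $F_j(P,Q)$ be the minimum cost of such a schedule. All these schedules have the same growth factor,

$$\mu_j(P,Q)=\frac{\#Q}{\#P}\prod_{i\le j,\ \alpha_i\in Q\setminus P}\rho(J_i).$$

Clearly $F_0(P,P)=0$. For $Q\ne P$, the value $F_0(P,Q)$ is the minimum of $F_0(P,Q-v)+c(Q-v,v)/\#P$ over all $v\in Q\setminus P$ for which $Q-v$ is a state.

**Lemma 2.** *If $\alpha_j\notin Q\setminus P$, then $F_j(P,Q)=F_{j-1}(P,Q)$. Otherwise,*

$$F_j(P,Q)=\min_R\Bigl\{F_{j-1}(P,R)+\mu_{j-1}(P,R)\bigl[\kappa(J_j)+\rho(J_j)F_{j-1}(R,Q)\bigr]\Bigr\}, \tag{6}$$

*where $R$ ranges over the states with $P\subseteq R\subseteq Q$ and $\alpha_j\in R$. After its compounds are expanded, the schedule that this recurrence builds for $F_m(\varnothing,K)$ is a cheapest linear order of $V'$ starting with $u$.*

The proof is in Appendix A.3.

### D. `BlockIKKBZ`

**Theorem 3.** *Suppose that every block of $G$ is a clique of at most $q$ tensors, with hyperedges and open legs allowed. After reading the input, an optimal linear order can be computed with $O(n^2(4^q+\log n))$ arithmetic operations on rationals of polynomial bit length.*

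**Pseudocode.** The results of `Chain` are cached.

```
Chain(A, u):                               // A is a branch at u
  B <- the block that contains u and meets A
  for each w in B - u and each branch A' at w not containing u:
      compute Chain(A', w)
  apply Lemma 2 to A + u with core B       // an optimal order of A
  return the normalization of that order

BlockIKKBZ:
  for each tensor r:
      compute Chain(A, r) for every branch A at r
      S_r <- r, followed by all jobs of these chains sorted by score
  return the cheapest S_r, with its compounds expanded
```

The routine `Chain` is correct by Lemma 2 and induction on $|A|$. By Theorem 2, some cheapest order starting with $r$ interleaves the chains of the branches at $r$. By (5), sorting their jobs by score gives a cheapest interleaving. It respects each chain because scores increase strictly along it.

**Time Complexity.** Branches correspond to pairs $(B,u)$ with $u\in B$, and there are at most $2n$ such pairs. After merging parallel legs, $h$ and $\ell$ can be tabulated on the subsets of a block with $O(4^q)$ operations.

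One call sorts at most $n$ jobs and evaluates (6) on at most $4^q$ triples $P\subseteq R\subseteq Q$ per job. Normalization takes $O(n)$ operations with a stack. Each root costs a further $O(n\log n)$.

Every cost or factor is a sum of at most $n$ products of at most $n$ single-step parameters, so all bit lengths are polynomial. This proves Theorem 3.

## IV. Beyond Small Cliques

### A. Few Cycles

Lemma 2 does not require the core to be a clique.

**Theorem 4.** *If $G$ has $k=|E(G)|-n+1\ge1$ independent cycles, an optimal linear order can be computed with $n^{O(k)}$ arithmetic operations on rationals of polynomial bit length.*

The proof is in Appendix A.4. The trees hanging from the cycles are arbitrary, so the number of connected subsets may be exponential even for $k=1$.

### B. Other Blocks

In a four-cycle, the tensor opposite the entry point can be reached from either side. The admissible sets are then no longer closed under intersection. This obstruction occurs in every non-complete block, and it suffices for hardness.

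**Theorem 5.** *Let $H$ be any fixed 2-connected graph that is not complete. The linear ordering problem is NP-complete on ordinary networks whose blocks are single edges or copies of $H$, even if all leg sizes are at least $2$.*

The proof is in Appendix A.5. Together with Theorem 3, it answers our question.

**Corollary.** *Let $\mathcal B$ be a finite set of 2-connected graphs, and consider the networks whose blocks are single edges or members of $\mathcal B$. The linear ordering problem on these networks is solvable in polynomial time if every member of $\mathcal B$ is complete. Otherwise it is NP-complete.*

In particular, cacti made of triangles are tractable, while cacti made of squares and bridges are NP-complete.

### C. Hyperedges

Call a network a *hypertree* if the bipartite incidence graph of its tensors and legs is a tree. The blocks of $G$ are then the endpoint sets of the shared legs. Theorem 3 therefore applies with $q$ equal to the largest arity, and it runs in polynomial time for arity $O(\log n)$. Some restriction on the arity is necessary unless P = NP.

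**Theorem 6.** *The linear ordering problem is NP-complete on hypertrees with a single hyperedge of unbounded arity, even if all leg sizes are at least $2$.*

The proof is in Appendix A.6.

## V. Query Optimization

Consider a connected query graph with positive cardinalities and independent join selectivities in $(0,1]$. Let $h(X)$ be the product of the cardinalities in $X$ and the selectivities of the edges inside $X$, and let $\ell\equiv1$.

Then $\mathcal C$ is $C_{\rm out}$, the sum of the cardinalities of all join results. Linear orders are left-deep join trees without cross products. Properties (2) and (3) hold, and they are the only structural facts about $h$ and $\ell$ used for Theorems 1–4. These theorems therefore hold for join ordering under $C_{\rm out}$ as well.

## VI. Conclusion

The tractability of linear contraction ordering does not depend on the ASI property. The inequalities (2), together with admissible sets that are closed under union and intersection, already allow a branch to be optimized in isolation. Among finite lists of blocks, and assuming P ≠ NP, exactly the lists of cliques are tractable. A bounded number of arbitrary cycles can be handled as well.

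**Future Work.** Our reductions use exponentially large leg sizes, so they leave open both bounded leg sizes and approximation. We do not know whether the exponent in Theorem 4 must grow with $k$. We have also not implemented the algorithms or tested their orders as seeds for the `LinDP` heuristic used in [1].

## Appendix A: Proofs

### 1. Theorem 1

Let $\mathcal L$ be the family of admissible sets. In this proof, write $h(Y)$ and $\ell(Y)$ for $h(Y+u)/\#\{u\}$ and $\ell(Y+u)$, and drop the subscript from $s_A$ and $c_A$. We use only the following facts:

- $\mathcal L$ contains $\varnothing$ and $A$, and is closed under union and intersection.
- The functions $h,\ell$ are positive and satisfy (2).
- $s(Y)=h(Y)/\ell(Y)$ and $c(Y,v)=h(Y+v)/\ell(Y)$.

Let $X,X+v,Z\in\mathcal L$ with $v\notin X$. Apply (2) to $h$ at $X+v,Z$ and to $\ell$ at $X,Z$, and divide. This gives

$$c(X,v)\,s(Z)\ge c(X\cap Z,v)\,s(X\cup Z)\quad\text{if }v\in Z, \tag{7}$$

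$$c(X,v)\,s(Z)\ge c(X\cup Z,v)\,s(X\cap Z)\quad\text{if }v\notin Z. \tag{8}$$

**The first inequality.** By continuity we may assume $\lambda>0$. Put $M=1/\lambda$. Among all sequences of distinct tensors with prefixes in $\mathcal L$, let $U$ minimize $\operatorname{cost}(U)+Ms(U)$, and choose $U$ of maximum length subject to this. We also write $U$ for its set of tensors. Rescale $h$ so that $s(U)=1$, and let $\Gamma=\operatorname{cost}(U)$. We show that $\pi$ has a prefix with set $U$ and cost $\Gamma$.

*Step 1: $s(Z)\ge1$ for every $Z\in\mathcal L$ with $Z\subseteq U$.* Take such a $Z$ with $s(Z)$ minimal. For each prefix $X$ of $U$ we have $s(X\cup Z)\ge s(Z)$. By (7), the subsequence of $U$ on $Z$ therefore costs at most $\Gamma$. Its prefixes lie in $\mathcal L$, so the minimality of $U$ forces $s(Z)\ge s(U)=1$.

*Step 2: two auxiliary sequences.* Write $\pi=v_1\cdots v_N$, with prefixes $X_t$.

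- Let $a_t$ be the cost of building $X_t\cap U$ in the order of $\pi$.
- Let $b_t$ be the cost of extending $U$ to $X_t\cup U$ in the order of $\pi$.

Put $\phi_t=s(X_t\cap U)$ and $\psi_t=s(X_t\cup U)$. The choice of $U$ gives

$$a_t+M\phi_t\ge\Gamma+M,\qquad b_t+M\psi_t\ge M.$$

The second inequality is strict if $X_t\not\subseteq U$, because $U$ has maximum length. Define

$$x_t=\max(\Gamma-a_t,\,0),\qquad y_t=\max(1-b_t/M,\,0).$$

Using Step 1 and $\psi_t>0$, we obtain

$$\phi_t\ge1+x_t/M,\qquad \psi_t\ge y_t,$$

where the second inequality is again strict if $X_t\not\subseteq U$. Moreover $x_0y_0=\Gamma$, and $x_N=0$ because $\phi_N=1$.

*Step 3: a telescoping sum.* If $v_t\in U$, then $b_t=b_{t-1}$ and $y_t=y_{t-1}$. By (7) with $Z=U$,

$$c(X_{t-1},v_t)\ge(a_t-a_{t-1})\,\psi_t\ge(x_{t-1}-x_t)\,y_t .$$

Since $a_t>a_{t-1}$, this is strict if $X_t\not\subseteq U$.

If $v_t\notin U$, then $x_t=x_{t-1}$. By (8),

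$$c(X_{t-1},v_t)\ge(b_t-b_{t-1})\,\phi_t\ge(b_t-b_{t-1})+x_t\,(y_{t-1}-y_t).$$

In both cases, the step costs at least $(b_t-b_{t-1})+(x_{t-1}y_{t-1}-x_ty_t)$. Summing over $t$ gives

$$C_\pi(N)\ge b_N+\Gamma .$$

The right-hand side is the cost of an order of $A$, namely $U$ followed by the rest of $\pi$. Since $\pi$ is optimal, equality holds in every step. Thus no tensor of $U$ follows a tensor outside $U$ in $\pi$. So $U$ is the set of a prefix of $\pi$, and that prefix costs $C_\pi(N)-b_N=\Gamma$.

**The second inequality.** Reverse time. Let $\mathcal L'$ consist of the complements in $A$ of the sets in $\mathcal L$, and put

$$h'(Y)=1/\ell(A\setminus Y),\qquad \ell'(Y)=1/h(A\setminus Y).$$

The three facts listed at the start still hold, with $s'(Y)=s(A\setminus Y)$ and $c'(Y,v)=c(A\setminus(Y+v),v)$. Reversal is therefore a cost-preserving bijection between the orders of the two systems. The first inequality for the reversed system is the second inequality for the original one. ∎

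### 2. Theorem 2

By Lemma 1, we may assume that $E=E_1\cdots E_m$ has scores $g_1<\dots<g_m$. By the same lemma, it suffices to find a suitable interleaving of $E$ with the unnormalized optimal order $\pi$.

Put $\beta_k=\rho(E_1\cdots E_k)$, with $\beta_0=1$, and $\gamma_k=\beta_{k-1}\kappa(E_k)$. Then $\beta_k-\beta_{k-1}=g_k\gamma_k$. Let $k^*$ be the number of negative scores.

An interleaving with $\tau$ is specified by $0\le t_1\le\dots\le t_m\le N$, where $E_k$ is executed after exactly $t_k$ steps of $\tau$. The job $E_k$ contributes $\gamma_ks_\tau(t_k)$ to the cost. Step $t$ of $\tau$ contributes $C_\tau(t)-C_\tau(t-1)$ times the current value of $\beta$, which equals

$$\beta_{k^*}+\sum_{k\le k^*,\ t\le t_k}|g_k|\gamma_k+\sum_{k>k^*,\ t>t_k}g_k\gamma_k .$$

The total cost is therefore

$$\beta_{k^*}C_\tau(N)+\sum_{k\le k^*}\gamma_k\bigl[|g_k|C_\tau(t_k)+s_\tau(t_k)\bigr]+\sum_{k>k^*}\gamma_k\bigl[g_k\bar C_\tau(t_k)+s_\tau(t_k)\bigr].$$

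Replace $\tau$ by $\pi$, and replace each $t_k$ by a minimizer $t_k'$ of its own bracket. The first term does not increase because $\pi$ is optimal. No bracket increases, by Theorem 1.

It remains to check that the $t_k'$ describe an interleaving. Each $t_k'$ minimizes $s_\pi(t)-g_kC_\pi(t)$. Adding the optimality inequalities for $k$ and $k+1$ gives

$$(g_{k+1}-g_k)\bigl(C_\pi(t'_{k+1})-C_\pi(t'_k)\bigr)\ge0.$$

Since $C_\pi$ is strictly increasing, $t_k'\le t_{k+1}'$. ∎

### 3. Lemma 2

The first case is immediate. In the second case, every term of (6) is the cost of a $j$-schedule.

Conversely, take an optimal $j$-schedule in which $J_j$ is as late as possible, and let $R$ be the state in which $J_j$ is executed. Suppose that some $J_i$ with $i<j$ and $\alpha_i\in R\setminus P$ comes later. The schedule then contains a segment $J_jWJ_i$. Moving $J_j$ to the right, or $J_i$ to the left within this segment, keeps the schedule valid and changes no job. We apply (5):

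- If $W$ is empty, swap $J_j$ and $J_i$. The cost does not increase and $J_j$ moves later.
- If $g(W)\le g(J_j)$, swap $J_j$ and $W$, with the same effect.
- Otherwise $g(W)>g(J_j)\ge g(J_i)$, and swapping $W$ and $J_i$ strictly decreases the cost.

Each case is a contradiction. So $J_j$ is preceded by a $(j-1)$-schedule from $P$ to $R$ and followed by one from $R$ to $Q$. This proves (6).

In a schedule built by (6), the job $J_j$ follows every job with smaller index and the same anchor. By induction, each chain appears in its own order. The schedule for $F_m(\varnothing,K)$ thus expands to a linear order of $V'$. By (4), that order costs $F_m(\varnothing,K)-\#\{u\}$.

Finally, take any linear order of $V'$ starting with $u$, and apply Theorem 2 to one branch after another. Each time, $E$ consists of everything outside the branch that comes after its anchor, with earlier compounds treated as single jobs. The result is an $m$-schedule from $\varnothing$ to $K$, and the cost has not increased. Hence the order built by (6) is cheapest. ∎

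### 4. Theorem 4

Fix the first tensor $r$, and repeatedly delete vertices of degree one other than $r$. The remaining set $K$ is a core whose branches are trees. Their chains are computed by `Chain`.

In $G[K]$, every vertex other than $r$ has degree at least two, $r$ has degree at least one, and $\sum_v(\deg v-2)=2k-2$. Mark $r$ and all vertices of degree at least three. There are at most $2k$ marked vertices. They divide $G[K]$ into at most $3k-1$ paths, possibly closed, with unmarked interiors.

A connected set containing $r$ meets the interior of each path in an initial segment and a final segment. Hence there are at most $1+4^kn^{6k-2}$ states. Apply Lemma 2 for every $r$ and keep the cheapest order. ∎

### 5. Theorem 5

We reduce from Subset Product, which is NP-complete [16]. Given integers $p_1,\dots,p_m\ge2$ with product $Q$ and an integer $1\le T\le Q$, it asks whether some subfamily has product $T$.

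**Fixing the start.** Both of our reductions have a distinguished tensor $r$. Give it an open leg of size $2$ and attach a path $r-o-o'$ with legs of sizes $2$ and $\Lambda$. The value $\Lambda$ is chosen last, as $n$ times the product of all other leg sizes.

An order beginning with $o,o'$ or $o',o$ costs less than $3\Lambda$. In any other order, $o'$ comes after both $o$ and $r$, and the step that adds the later of these two costs at least $4\Lambda$. Every optimal order therefore begins with $o$ and $o'$, followed by $r$. This prefix has a known cost. Let $s_0=\#\{o,o',r\}$, and call the cost of the remaining steps the *main cost*.

**The graph.** Choose nonadjacent vertices $r,z$ of $H$. Delete $r$ and its neighbors, and let $D$ be the component containing $z$. All outside neighbors of $D$ are adjacent to $r$. There are at least two of them, since a single one would be a cut vertex. Pick two, $x$ and $y$, and put $W=V(H)\setminus(D\cup\{r,x,y\})$.

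Let $\delta_x$ and $\omega_x$ count the neighbors of $x$ in $D+y$ and in $W$, respectively. Define $\delta_y$ and $\omega_y$ symmetrically.

Glue $m$ copies of $H$ at $r$, with parts $x_i,y_i,D_i,W_i$. Attach a leaf to every vertex of every $D_i$, attach a leaf $t$ to $r$, and add the start path. Every block is an edge or a copy of $H$.

**The sizes.** Put

$$\Theta=Q^3\,2^{3m|E(H)|},\qquad \Omega=\Theta^3(2T+2),\qquad L=4Qn\Theta^3\Omega^{m|W|},$$

$$L_1=L,\qquad L_2=L_1+LT^2,\qquad L_3=L_2+LQ^2.$$

| Tensor | Special summed leg | Open leg |
|---|---|---|
| $x_i$ | to $r$: $\;2^{-\delta_x}L_1(1-p_i^{-1})$ | $2^{-\omega_x}L_1(p_i-1)$ |
| $y_i$ | to $r$: $\;2^{-\delta_y}L_2(1-p_i^{-2})$ | $2^{-\omega_y}L_2(p_i^2-1)$ |
| vertex of $D_i$ | to its leaf: $\;\Omega L$ | none |
| vertex of $W_i$ | none | $\Omega$ |
| $t$ | to $r$: $\;L_3$ | $L_3R$ |

All other legs inside the copies of $H$ have size $2$. Set $R=4Qn\Theta\Pi$, where $\Pi$ is the product of all leg sizes except $\Lambda$ and the open leg of $t$. All sizes are integers that are at least $2$ and have polynomial bit length.

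For every connected $X\supseteq\{o,o',r\}$,

$$\#X=s_0\,\theta(X)\,R^{[t\in X]}\,\Omega^{w(X)}(\Omega L)^{d(X)},\qquad \Theta^{-1}\le\theta(X)\le\Theta. \tag{9}$$

Here $w(X)$ counts the $W$-vertices in $X$, and $d(X)$ counts the $D$-vertices in $X$ whose leaves are not in $X$. The factor $\theta(X)$ collects $2^{\delta_x-\omega_x}p_i$ for each $x_i\in X$, $2^{\delta_y-\omega_y}p_i^2$ for each $y_i\in X$, and at most one factor $2^{\pm1}$ per leg of size $2$ in the copies.

Let $S$ be the size of the tensor obtained by contracting everything except the $W_i$. By (9), $s_0R/\Theta\le S\le s_0R\Theta$. By (1), a step costs the resulting size times the sizes of the legs summed in it.

**Structure of cheap orders.** Consider an order with the forced start and main cost less than $SL(2T+2)$. Note that $SL(2T+2)\le s_0R\Omega L/\Theta^2$.

(a) *All $D$-vertices and their leaves precede $t$.* Otherwise some prefix has $t\in X$ and $d(X)\ge1$. By (9), the step producing it costs at least $s_0R\Omega L/\Theta$, which is too much.

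(b) *No $W$-vertex precedes $t$, or precedes an $x_i$ or $y_i$ that comes after $t$.* Otherwise the step absorbing that $t$, $x_i$, or $y_i$ produces a size of at least $s_0R\Omega/\Theta$. It also sums a leg of size at least $L/\Theta$, which is again too much.

Every path from $r$ to $D_i$ meets $\{x_i,y_i\}\cup W_i$. By (a) and (b), at least one of $x_i,y_i$ thus precedes $t$. Call a tensor $x_i$ or $y_i$ *late* if it follows $t$. The late tensors come directly after $t$, and the size after the last of them is $S$.

A late $x_i$ is absorbed after $r$, $y_i$, and $D_i$, and before $W_i$. Its summed legs have total size $L_1(1-1/p_i)$, and its other legs have total size $L_1(p_i-1)$. The step therefore multiplies the size by $p_i$, and it costs $L_1$ times the increase in size. Likewise, a late $y_i$ multiplies the size by $p_i^2$ and costs $L_2$ times the increase.

**Lower bound.** Let $P$ be the product of the $p_i$ for which $x_i$ is late, and let $s_1$ be the size just after $t$. The late $y_i$ have other indices, so

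$$s_1\ge \frac{S}{P\,(Q/P)^2}=\frac{SP}{Q^2}.$$

The size after a late $x_i$ is at most $S$ divided by the product of the $p_j$ of the $x$-steps still to come. These bounds telescope, so the $x$-steps account for at most $S(1-1/P)$ of the total increase $S-s_1$. Hence $t$ and the late tensors together cost at least

$$L_3s_1+L_2(S-s_1)-(L_2-L_1)\,S\Bigl(1-\frac1P\Bigr)\ \ge\ SL\Bigl(1+P+\frac{T^2}{P}\Bigr). \tag{10}$$

If $P\ne T$, then $P+T^2/P=2T+(P-T)^2/P\ge2T+1/Q$. In a no-instance, the main cost of every order is therefore at least $SL(1+2T+1/Q)$.

**Upper bound.** Suppose that $\prod_{i\in I}p_i=T$. After the forced start, proceed as follows.

1. For each $i$, absorb $y_i$ if $i\in I$ and $x_i$ otherwise. Then absorb $D_i$ in a connected order, each vertex followed by its leaf. Every step costs at most $\Pi$, so the total is at most $n\Pi\le S/(4Q)$.
2. Absorb $t$, then the remaining $y_i$, then the remaining $x_i$. All estimates behind (10) are tight with $P=T$, so this costs $SL(1+2T)$.
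3. Absorb the $W$-vertices in a connected order. By (9), each step produces a size of at most $S\Theta^2\Omega^{m|W|}$, and its summed legs have total size at most $\Theta$. The total is at most $SL/(4Q)$.

The main cost is at most $SL(1+2T+1/(2Q))$. This threshold separates yes-instances from no-instances. ∎

### 6. Theorem 6

We again reduce from Subset Product and attach the start path to $r$. Put $\Omega=40mQ^2$. Choose integers $k_i$ with

$$\Omega T\ln p_i\le(p_i+1)k_i\le\Omega T\ln p_i+3p_i .$$

They can be computed in polynomial time, and $k_i\ge2$.

One summed hyperedge of size $\Delta=2m\Omega Q\max_ik_i$ joins $r,x_0,x_1,\dots,x_m$. The tensor $x_0$ has an open leg of size $\Omega$. For $i\ge1$, attach a path $x_i-z_i-z_i'$ with legs of sizes $p_i$ and $k_i$. This network is a hypertree, and $s_0=2\Delta$.

Define $f(P)=P+T\ln(Q/P)$. For every integer $P\in[1,Q]$ with $P\ne T$,

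$$f(P)-f(T)=\int_T^P\Bigl(1-\frac T\xi\Bigr)\,d\xi\ \ge\ \frac1{2Q}.$$

To see this, keep only the unit interval next to $T$, on which $\xi\le Q$.

**Lower bound.** The *closing step* is the one that absorbs the last of $x_0,\dots,x_m$. The cost of every main step up to and including it contains the factor $s_0$. Let $I$ be the set of $i$ for which $z_i$ comes after the closing step, and let $P=\prod_{i\in I}p_i$. The closing step costs at least $s_0\Omega P$.

For $i\notin I$, the step of $z_i$ costs at least $s_0p_ik_i$. If $z_i'$ precedes the closing step, its own step costs at least $s_0k_i$. If not, the closing step gains a further factor $k_i$. A product of numbers that are at least $2$ is at least their sum. In all cases, the main cost is therefore at least

$$s_0\Bigl(\Omega P+\sum_{i\notin I}(p_i+1)k_i\Bigr)\ \ge\ s_0\,\Omega f(P).$$

In a no-instance, this is at least $s_0(\Omega f(T)+20mQ)$.

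**Upper bound.** Suppose that $\prod_{i\in I}p_i=T$. First absorb $x_i,z_i,z_i'$ for each $i\notin I$. Then absorb the $x_i$ with $i\in I$, then $x_0$, and finally $z_i,z_i'$ for each $i\in I$. The costs are as follows.

- The steps of $x_1,\dots,x_m$ cost at most $s_0mQ$ in total.
- The steps of $z_i,z_i'$ with $i\notin I$ cost $s_0\sum_{i\notin I}(p_i+1)k_i\le s_0(\Omega T\ln(Q/T)+3mQ)$.
- The closing step costs $s_0\Omega T$.
- At most $2m$ steps remain. Each costs at most $2\Omega Q\max_ik_i$, for a total of at most $s_0$.

The main cost is thus at most $s_0(\Omega f(T)+5mQ)$. An integer threshold between the two bounds is obtained in polynomial time by approximating $\Omega f(T)$ to within $1$. ∎
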